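# Sharp Empirical Bernstein Bounds for Stratified Finite Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove two finite-sample bounds for the error of the stratified sample mean of bounded data. They allow any number of strata, sampled with or without replacement, with as few as two observations in each. Both use the classical unbiased variance estimator with its exact finite population corrections. The first is an empirical Bernstein bound whose two constants are optimal. On every sample it is smaller than the bound stated in the main theorem of Burgess and Chapman. The second has the normal quantile as its leading coefficient, so the usual survey interval becomes valid at every sample size after an explicit widening. Neither bound pays for the number of strata. The proofs rest on an inequality of Stein type in which the estimated variance replaces the true variance.

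**KEYWORDS**

Concentration Inequality; Empirical Bernstein Bound; Stratified Random Sampling; Stein's Method

## 1. Introduction

A stratified survey samples each part of a population separately and reports a weighted average $\hat\mu$ as its estimate of the population mean $\mu$. The customary margin of error is $z\sqrt{\hat V}$, where $\hat V$ estimates the variance of $\hat\mu$ and $z$ is a normal quantile. This margin can fail badly. For example, an audit that happens to find no faulty record has $\hat V=0$, and so reports no uncertainty at all.

Burgess and Chapman [1, Theorem 4.5] gave a margin with guaranteed coverage for bounded data, the *stratified empirical Bernstein bound* (SEBB). It has two costs. The data ranges enter at leading order even when the sample variances vanish, and a further term accumulates over the strata.

In this paper we remove both costs. Let $b$ be the largest change in $\hat\mu$ that one observation can cause. For data in $[0,1]$ under proportional allocation, $b$ is the reciprocal of the total sample size. We prove that each of the following holds with probability at least $1-p$:

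$$|\hat\mu-\mu|<\sqrt{2\hat V\log(2/p)}+b\log(2/p),\tag{1}$$

$$|\hat\mu-\mu|<z\sqrt{\hat V+2b^2}+\Big(2+\frac{z^2}{2}\Big)b,\qquad z=\Phi^{-1}(1-p/2).\tag{2}$$

Here $\Phi$ is the standard normal distribution function. Both bounds come from one-sided inequalities, for which we prove matching lower bounds. Neither constant in the first can be reduced, and the coefficient $z$ in the second is optimal at every confidence level.

Section 2 reviews earlier work and Section 3 collects the lemmas. Section 4 derives the bounds and proves their optimality. Section 5 compares them with the SEBB. Section 6 gives a refinement for large sampling fractions, and Section 7 concludes.

## 2. Background

The empirical Bernstein bounds of Audibert, Munos and Szepesvári [2] and of Maurer and Pontil [3] join a known-variance inequality to a variance estimate by a union bound. Bardenet and Maillard [4] carried this approach over to sampling without replacement, and Rodríguez [5] refined their constants. The SEBB is its stratified version, and has been applied to Shapley values [6]. Freidling [7] recently used a union bound of this kind for treatment effects in stratified experiments.

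A second approach uses exponential supermartingales, often built on an inequality of Fan, Grama and Liu [8]; see [9,10]. Spertus, Sridhar and Stark [11] obtain sequential tests for a stratified mean from test supermartingales, by optimizing over the unknown stratum means. Choosing the exponential parameter after seeing the data usually has a price, as in [7, Proposition 3.4]. Ming, Ramdas, Shen, Wang and Waudby-Smith [12] showed that it is free for betting products of independent e-values. For a single stratum sampled with replacement, (1) can be deduced from their theorem and [8], and we claim no novelty for that case.

For an unstratified population, finite-sample intervals of asymptotically normal width are also known. Examples are those of Austern and Mackey [13], and Gaffke's interval, whose validity was proved by Vlassis and Thomas and whose efficiency was proved in [14]. Martinez-Taboada and Ramdas [15] give a betting construction that also treats sampling without replacement; see [5,16] for other recent intervals in that setting. We know of no earlier bound of the form (1) or (2) for stratified sampling, or for a single stratum sampled without replacement.

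Our proofs borrow several ideas. Exchanging one observation is Stein's device [17], which Chatterjee [18] applied to concentration. The stopping argument in Theorem 4.3 is inspired by the demi-supermartingales of [12]. The test function in Theorem 4.4 imitates the solution of Stein's equation for a half-line, and the signed-root substitution in Lemma 3.4 is of the kind used in [19,20]. The new ingredient is a comparison on triples of observations. It produces the unbiased variance estimator with no remainder, so nothing accumulates when strata are combined.

## 3. Preliminaries

We give five lemmas. Section 3.1 contains two elementary results, Section 3.2 studies the exponential functions used later, and Section 3.3 treats the sample from one stratum.

### 3.1. Fundamental results

For $0\le\lambda<1$ put
$$\psi(\lambda)=-\log(1-\lambda)-\lambda,\qquad \rho(\lambda)=\psi'(\lambda)=\frac{\lambda}{1-\lambda}.$$
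The series $\psi(\lambda)=\sum_{k\ge2}\lambda^k/k$ gives
$$\frac{\lambda^2}{2}\le\psi(\lambda)\le\frac{\lambda\rho(\lambda)}2,\qquad \psi(c\lambda)\le c^2\psi(\lambda)\quad(0\le c\le1).\tag{3}$$

For real $y$ and $v\ge0$ define
$$I(y,v)=\sup_{0\le\lambda<1}\{\lambda y-\psi(\lambda)v\}.$$
This function is nondecreasing in $y$, nonincreasing in $v$, and zero for $y\le0$. For $y>0$ we have $I(y,0)=y$. For $y,v>0$ the supremum is attained at $\lambda=y/(y+v)$ and equals $y-v\log(1+y/v)$. Given $x>0$, let $r(v,x)$ be the unique $y>0$ with $I(y,v)=x$.

**Lemma 3.1 (Radius Estimates).** *We have $\sqrt{2vx}\le r(v,x)\le\sqrt{2vx}+x$. If $v>0$, then $r(v+2,x)\le(1+1/v)\,r(v,x)$.*

*Proof.* Since $r(0,x)=x$, assume $v>0$. Then
$$r(v,x)=\min_{0<\lambda<1}\frac{x+\psi(\lambda)v}{\lambda}.$$
By (3), the quotient is at least $x/\lambda+\lambda v/2\ge\sqrt{2vx}$ and at most $x+x/\rho+\rho v/2$. Taking $\rho=\sqrt{2x/v}$ gives the upper bound. The minimizing $\lambda$ has $\rho=r(v,x)/v$. At this $\lambda$, replacing $v$ by $v+2$ adds $2\psi(\lambda)/\lambda\le\rho$ to the quotient. □

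Suppose three indices $1,2,3$ carry real numbers $y_j,F_j,L_j$. Define
$$T=\sum_{(j,k,l)}\Big[(y_j-y_k)(F_j-F_k)-(y_j-y_k)^2L_l\Big],\tag{4}$$
where $(j,k,l)$ runs over the three cyclic orderings. The value of $T$ does not depend on the labelling.

**Lemma 3.2 (Three-Point Inequality).** *Suppose that indices with equal $y$ have equal $F$ and equal $L$, and that $(F_k-F_j)/(y_k-y_j)\le L_j$ whenever $y_k\ne y_j$. Then $T\le0$.*

*Proof.* Write $s_{jk}$ for the difference quotients. If all the $y_j$ agree, then $T=0$. If $y_1=y_2\ne y_3$, then $T=2(y_1-y_3)^2(s_{13}-L_1)\le0$.

Otherwise, label the indices so that $\xi=y_1-y_2>0$ and $\eta=y_2-y_3>0$. Then $s_{13}$ is a convex combination of $s_{12}$ and $s_{23}$, so all three quotients are at most $L_2$. Also $s_{13}\le\min(L_1,L_3)$. Hence
$$
\begin{aligned}
\xi^2s_{12}+\eta^2s_{23}+(\xi+\eta)^2s_{13}
&=(\xi^2s_{12}+\eta^2s_{23}+2\xi\eta s_{13})+\xi^2s_{13}+\eta^2s_{13}\\
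&\le(\xi+\eta)^2L_2+\xi^2L_3+\eta^2L_1 .
\end{aligned}
$$
This says that $T\le0$. □

### 3.2. Bounds on exponential functions

Two points $w_-=(y_-,v_-)$ and $w_+=(y_+,v_+)$ of $\mathbb R\times[0,\infty)$ form a *step* if
$$\delta=y_+-y_-\in(0,1]\qquad\text{and}\qquad|v_+-v_-|\le\delta(2-\delta).$$
The *slope* of a function $F$ along the step is $(F(w_+)-F(w_-))/\delta$. Steps will describe the effect of replacing one observation. For $0\le\lambda<1$ and $s\ge0$, define
$$M_\lambda(y,v)=e^{\lambda y-\psi(\lambda)v},\qquad W_s(y,v)=e^{-(e^s-1)y-s^2v/2}.$$

**Lemma 3.3 (Step Bounds).** *Along every step,*
$$M_\lambda(w_+)\le(1+\rho(\lambda)\delta)M_\lambda(w_-),\qquad W_s(w_+)\le(1-se^{-s}\delta)W_s(w_-).$$
*Consequently, for either endpoint $w$, the slope of $M_\lambda$ is at most $\rho(\lambda)M_\lambda(w)$, and the slope of $W_s$ is at most $-se^{-s}W_s(w)$.*

*Proof.* Since $1+\rho\delta=(1-\lambda(1-\delta))/(1-\lambda)$, (3) gives
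$$\log(1+\rho\delta)=\lambda\delta+\psi(\lambda)-\psi(\lambda(1-\delta))\ge\lambda\delta+\psi(\lambda)\delta(2-\delta).\tag{5}$$
This is a form of the inequality in [8], and it proves the first bound.

For the second, put $u=se^{-s}$. Then
$$u\le\frac{s}{1+s}\le s-\frac{s^2}2+\frac{s^3}6\le e^s-1-s^2 .$$
The middle inequality holds because $(1+s)(1-s/2+s^2/6)=1+s(3-2s+s^2)/6\ge1$. By (3) we also have $\psi(u\delta)\le\delta^2u^2/(2(1-u))\le\delta^2s^2/2$. Therefore
$$\log\frac{W_s(w_+)}{W_s(w_-)}\le-(e^s-1-s^2)\delta-\frac{s^2\delta^2}2\le-u\delta-\psi(u\delta)=\log(1-u\delta).$$

The slope bounds at $w_-$ follow at once. At $w_+$, the bound for $W_s$ follows from $W_s(w_+)\le W_s(w_-)$. The bound for $M_\lambda$ follows because either $M_\lambda(w_+)\ge M_\lambda(w_-)$ or the slope is negative. □

We will also use the mixtures
$$A=\int_0^1M_\lambda\,d\lambda,\quad A_1=\int_0^1\rho(\lambda)M_\lambda\,d\lambda,\quad B=\int_0^\infty e^sW_s\,ds,\quad B_1=\int_0^\infty sW_s\,ds .$$
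We use $A_1$ only for $v>0$, and the last two integrals only for $y>0$; they are finite there. For $y\le0$ we set $B=+\infty$.

By Lemma 3.3, the slope of $A$ along a step is at most the value of $A_1$ at any endpoint with $v>0$. If $y_->0$, the slope of $B$ is at most the value of $-B_1$ at either endpoint. Integrating $\partial_\lambda M_\lambda$ and $\partial_sW_s$ gives
$$yA-vA_1=-1\ \ (v>0),\qquad yA=e^y-1\ \ (v=0),\qquad yB+vB_1=1\ \ (y>0).\tag{6}$$

**Lemma 3.4 (Normal Comparison).** *If $y>1$ and $R=\sqrt{2I(y-1,v+1)}$, then*
$$\frac{B(y,v)}{A(y,v)}\le\frac{\Phi(-R)}{\Phi(R)}.$$

*Proof.* Put $a=y-1$, $k=v+1$ and $h(\lambda)=\lambda a-k\psi(\lambda)$. Then $M_\lambda=e^{h(\lambda)}/(1-\lambda)$, and $h$ has its maximum $R^2/2$ at $\lambda_*=a/(a+k)$.

The variable $u=\operatorname{sgn}(\lambda-\lambda_*)\sqrt{R^2-2h(\lambda)}$ increases from $-R$ to $\infty$ on $[0,1)$. By Taylor's formula,
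$$\Big(\frac{u}{\lambda-\lambda_*}\Big)^2=2k\int_0^1(1-t)\,\psi''\big(\lambda_*+t(\lambda-\lambda_*)\big)\,dt .$$
The right side increases with $\lambda$, because $\psi''$ does. Comparing with $\lambda=0$ gives $u/(\lambda-\lambda_*)\ge R/\lambda_*$. Moreover
$$u\,du=-h'(\lambda)\,d\lambda=(a+k)(\lambda-\lambda_*)\frac{d\lambda}{1-\lambda}.$$
Thus $d\lambda/(1-\lambda)\ge(R/a)\,du$, and
$$A\ge\frac Ra\int_{-R}^\infty e^{(R^2-u^2)/2}\,du .$$

Next, (3) gives $R^2/2=h(\lambda_*)\ge\lambda_*a/2$, that is, $a+k\ge a^2/R^2$. Using $e^s-1\ge s+s^2/2$ and then substituting $u=R+sa/R$, we get
$$B\le\int_0^\infty e^{-sa-s^2(a+k)/2}ds\le\int_0^\infty e^{-sa-s^2a^2/(2R^2)}ds=\frac Ra\int_R^\infty e^{(R^2-u^2)/2}\,du .$$
Dividing the two estimates proves the lemma. □

### 3.3. A sample with one extra draw

Consider a population of $N$ numbers with mean $\bar a$, lying in an interval of length one. Draw $a_1,\dots,a_m$ uniformly at random, with $m\ge2$. Put $g=1$ if the draws are with replacement. If they are without replacement, assume $m<N$ and put $g=1-m/N$.

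Let $a_0$ be one further draw by the same scheme. Deleting $a_j$ from the enlarged sample leaves the statistics
$$y_j=\sum_{k\ne j}(a_k-\bar a),\qquad v_j=\frac1{m-1}\sum_{\substack{k<l\\k,l\ne j}}(a_k-a_l)^2,\qquad j=0,\dots,m .$$
In particular, $v_0$ is $m$ times the unbiased sample variance of $a_1,\dots,a_m$.

**Lemma 3.5 (Extra Draw).**

*(a) Given $a_0,\dots,a_m$, there is a concave quadratic $Q$ with $v_j=Q(y_j)$ for every $j$. For $j\ne k$,*
$$v_j-v_k=\frac{y_j-y_k}{m-1}\sum_{l\ne j,k}(2y_l-y_j-y_k).\tag{7}$$
*Any two of the points $(y_j,v_j)$ coincide or form a step.*

*(b) For real functions $F$ and $L$, put $F_j=F(y_j,v_j)$ and $L_j=L(y_j,v_j)$. Then*
$$\mathbb E[y_0F_0-g\,v_0L_0]=\frac{g}{m^2-1}\,\mathbb E\sum T,$$
*where $T$ is given by (4) and the sum is over the three-element subsets of $\{0,\dots,m\}$.*

*Proof.* (a) Since $y_j-y_k=a_k-a_j$, we may take
$$(m-1)Q(y)=\sum_{k<l}(y_k-y_l)^2-\sum_k(y-y_k)^2 .$$
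Also $(m-1)(v_j-v_k)=\sum_{l\ne j,k}[(y_k-y_l)^2-(y_j-y_l)^2]$, which is (7). If $\delta=y_j-y_k\ge0$, then $\delta\le1$ and every $y_l$ lies in $[y_j-1,y_k+1]$. Hence $|2y_l-y_j-y_k|\le2-\delta$, and (7) gives $|v_j-v_k|\le\delta(2-\delta)$.

(b) Given $a_1,\dots,a_m$, the mean of $a_0-\bar a$ is $0$ with replacement and $-y_0/(N-m)$ without. In both cases,
$$y_0=g\,\mathbb E\Big[\sum_k(y_0-y_k)\,\Big|\,a_1,\dots,a_m\Big].$$
Since $a_0,\dots,a_m$ are exchangeable,
$$\mathbb E[y_0F_0-gv_0L_0]=\frac g{m+1}\,\mathbb E\Big[\sum_{j<k}(y_j-y_k)(F_j-F_k)-\sum_lv_lL_l\Big].$$
Each pair lies in $m-1$ triples, so the bracket equals $\frac1{m-1}\sum T$. □

## 4. The Sharp Stratified Empirical Bernstein Bounds

We first fix the setting, which is that of [1].

**Definition 4.1 (Problem context).** There are $n$ strata. Stratum $i$ consists of $n_i$ numbers with mean $\mu_i$, lying in an interval of width $D_i>0$, and has weight $\tau_i>0$. Independently across strata, a fixed number $m_i\ge2$ of values is drawn uniformly from stratum $i$. Put $g_i=1$ if this is done with replacement, and $g_i=1-m_i/n_i$ if it is done without. A fully enumerated stratum contributes no error and is discarded, so $g_i>0$.

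Let $\bar X_i$ and $s_i^2$ be the sample mean and the unbiased sample variance in stratum $i$. Define
$$\mu=\sum_i\tau_i\mu_i,\qquad\hat\mu=\sum_i\tau_i\bar X_i,\qquad\hat V=\sum_i g_i\frac{\tau_i^2s_i^2}{m_i},\qquad b=\max_i\frac{\tau_iD_i}{m_i}.$$
We work with $Y=(\hat\mu-\mu)/b$ and $V=\hat V/b^2$, and write $\mathcal S$ for the finite set of possible values of $(Y,V)$.

### 4.1. Bound derivation

The derivation consists of four theorems.

1. Theorem 4.2 is a Stein inequality that uses the estimated variance.
2. Theorem 4.3 gives an exponential tail bound for $I(Y,V)$.
3. Theorem 4.4 gives a normal tail bound after a shift of the arguments.
4. Theorem 4.5 converts these into (1) and (2).

**Theorem 4.2 (Empirical Stein Inequality).** *Let $F,L:\mathcal S\to\mathbb R$. Suppose that, along every step with endpoints in $\mathcal S$, the slope of $F$ is at most the value of $L$ at each endpoint. Then*
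$$\mathbb E[Y F(Y,V)]\le\mathbb E[V L(Y,V)].$$

*Proof.* Multiply the data of stratum $i$ by $\tau_i/(m_ib)$. They then lie in an interval of length one. In the notation of Section 3.3, the stratum contributes $y_0$ to $Y$ and $g_iv_0$ to $V$.

Condition on the other strata, and denote their total contributions by $Y^\circ$ and $V^\circ$. An extra draw in stratum $i$ produces the points
$$w_j=(Y^\circ+y_j,\;V^\circ+g_iv_j)\in\mathcal S,\qquad j=0,\dots,m_i .$$
Any two of them coincide or form a step, because $g_i\le1$. Apply Lemma 3.5(b) with $F_j=F(w_j)$ and $L_j=L(w_j)$, and sum over the strata. For arbitrary functions $F$ and $L$, this gives
$$\mathbb E[YF-VL]=\sum_{i=1}^n\frac{g_i}{m_i^2-1}\;\mathbb E\sum_{\text{triples in stratum }i}T .\tag{8}$$
Under the slope hypothesis, every $T$ is nonpositive by Lemma 3.2. □

The function $L$ may be negative, which will be needed to reach the normal quantile. We first use identity (8) directly, to optimize the exponential parameter on the observed data.

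**Theorem 4.3 (Exponential Tail).** *For every $x>0$, we have $\mathbb P(I(Y,V)\ge x)\le e^{-x}$.*

*Proof.* For $0<\lambda<1$ put
$$U_\lambda=M_\lambda\,\mathbf 1\Big\{\max_{0\le s\le\lambda}M_s<e^x\Big\}.$$
We claim that
$$\mathbb E[(Y-\rho(\lambda)V)\,U_\lambda(Y,V)]\le0.\tag{9}$$

Assume (9) for the moment. Let $\sigma$ be the first $\lambda$ with $M_\lambda(Y,V)\ge e^x$, with $\sigma=1$ if there is none. Since $\partial_\lambda M_\lambda=(Y-\rho(\lambda)V)M_\lambda$, every $t<1$ satisfies
$$\mathbb E\,M_{\min(\sigma,t)}=1+\int_0^t\mathbb E[(Y-\rho(\lambda)V)U_\lambda]\,d\lambda\le1 .$$
Hence $\mathbb P(\sigma\le t)\le e^{-x}$. Letting $t\uparrow1$ gives $\mathbb P(I(Y,V)>x)\le e^{-x}$. Applying this at levels increasing to $x$ proves the theorem.

To prove (9), fix $\lambda$, write $\rho=\rho(\lambda)$, and use (8) with $F=U_\lambda$ and $L=\rho U_\lambda$. Fix a stratum $i$, its enlarged sample, and the samples from the other strata. Put $U_j=U_\lambda(w_j)$. It suffices to show that $\sum T\le0$.

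Call an index $j$ *live* if $U_j>0$. We may assume that some index is live. By Lemma 3.5(a), $\max_{s\le\lambda}\log M_s(w_j)$ is a convex function evaluated at $y_j$. So every index that is not live is either *low*, with $y_j$ below all live values, or *high*, with $y_j$ above all live values.

Let $k$ be live and $l$ low. For some $s\in(0,\lambda]$ we have $M_s(w_l)\ge e^x>M_s(w_k)$, and therefore
$$g_i\psi(s)(v_k-v_l)>s(y_k-y_l)>0 .$$
By (7) and (3),
$$\frac1{m_i-1}\sum_{j\ne k,l}(2y_j-y_k-y_l)>\frac{s}{g_i\psi(s)}\ge\frac2{\rho(s)}\ge\frac2\rho .\tag{10}$$

For every such pair $(k,l)$ and every third index $j$, add
$$U_k\,(2y_j-y_k-y_l-2/\rho)$$
to the term $T$ of the triple $\{j,k,l\}$. Call the modified terms $T^*$. By (10), $\sum T\le\sum T^*$. We show that each $T^*$ is nonpositive.

Label a triple so that $y_1\ge y_2\ge y_3$, and put $\xi=\rho(y_1-y_2)$ and $\eta=\rho(y_2-y_3)$. Expanding (4) gives
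$$\rho T=U_1(2\xi+\eta-\eta^2)+U_2\big(\eta-\xi-(\xi+\eta)^2\big)-U_3(\xi+2\eta+\xi^2).$$

*No index is low.* Between two live indices, the slope is at most $\rho U_\lambda$ at each endpoint, by Lemma 3.3. Every slope involving a high index is nonpositive. Lemma 3.2 gives $T^*=T\le0$.

*Only index 3 is low.* The additions to $\rho T$ are $U_1(\eta-\xi-2)$ and $U_2(2\xi+\eta-2)$. Thus $\rho T^*=c_1U_1+c_2U_2$, where
$$c_1=\xi+2\eta-\eta^2-2,\qquad c_2=\xi+2\eta-(\xi+\eta)^2-2 .$$
We have $c_2\le2(\xi+\eta)-(\xi+\eta)^2-2<0$, so we may assume $c_1U_1>0$. Then indices 1 and 2 are both live, and Lemma 3.3 gives $U_1\le(1+\xi)U_2$. Hence
$$\rho T^*\le\big((1+\xi)c_1+c_2\big)U_2=-\big(2(\eta-1)^2+2+\xi\eta^2\big)U_2\le0 .$$

*Exactly indices 2 and 3 are low.* The additions to $\rho T$ are $U_1(\eta-\xi-2)$ and $U_1(-\xi-2\eta-2)$. Thus $\rho T^*=-(\eta^2+4)U_1\le0$.

*All three indices are low.* Then $T^*=0$.

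This proves (9). □

**Theorem 4.4 (Normal Tail).** *For every $z>0$,*
$$\mathbb P\big(I(Y-2,V+2)\ge z^2/2\big)\le\Phi(-z).$$

*Proof.* Put $\alpha=\Phi(-z)$ and $\mathcal E=\{(y,v)\in\mathcal S:I(y-2,v+2)\ge z^2/2\}$. Points of $\mathcal E$ have $y>2$. Define
$$F=\min\{\alpha A,(1-\alpha)B\},\qquad
L=\begin{cases}-(1-\alpha)B_1&\text{on }\mathcal E,\\ (F/A)\,A_1&\text{off }\mathcal E,\text{ if }v>0.\end{cases}$$
At the remaining points, which have $v=0$, let $L$ be the largest slope of $F$ along a step in the finite set $\mathcal S$ (or zero if there is no step).

We verify the hypothesis of Theorem 4.2 at an endpoint $w=(y,v)$ of a step $w_-,w_+$. Only the two displayed cases need checking.

Suppose $w\in\mathcal E$. Then $y_-\ge y-1>1$ and $v_-\le v+1$, so
$$I(y_--1,v_-+1)\ge I(y-2,v+2)\ge z^2/2 .$$
Lemma 3.4 gives $F(w_-)=(1-\alpha)B(w_-)$. Since $F(w_+)\le(1-\alpha)B(w_+)$, the slope of $F$ is at most $-(1-\alpha)B_1(w)=L(w)$.

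Suppose $w\notin\mathcal E$ and $v>0$. If $F(w_-)=(1-\alpha)B(w_-)$, then $y_->0$, and the same comparison shows that the slope is negative, hence below $L(w)$. Otherwise $F(w_-)=\alpha A(w_-)$. Put $c=F(w)/A(w)\le\alpha$. Then
$$F(w_-)\ge cA(w_-),\qquad F(w_+)\le cA(w_+).$$
The second inequality is an equality if $w=w_+$, and it follows from $c=\alpha$ if $w=w_-$. So the slope of $F$ is at most $cA_1(w)=L(w)$.

It remains to evaluate $yF-vL$. On $\mathcal E$, Lemma 3.4 gives $F=(1-\alpha)B$, so $yF-vL=1-\alpha$ by (6). Off $\mathcal E$, (6) gives $yF-vL\ge-F/A\ge-\alpha$. Theorem 4.2 now yields
$$0\ge\mathbb E[YF-VL]\ge\mathbb P((Y,V)\in\mathcal E)-\alpha .\qquad\square$$

**Theorem 4.5 (Sharp Stratified Empirical Bernstein Bounds).** *In the context of Definition 4.1, for all $x,z>0$,*
$$\mathbb P\Big(\hat\mu-\mu\ge\sqrt{2\hat Vx}+bx\Big)\le e^{-x},\tag{11}$$
$$\mathbb P\Big(\hat\mu-\mu\ge z\sqrt{\hat V+2b^2}+(2+z^2/2)\,b\Big)\le\Phi(-z).\tag{12}$$
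*The thresholds may be lowered to $b\,r(V,x)$ and $b\,[2+r(V+2,z^2/2)]$, respectively. The same bounds hold for $\mu-\hat\mu$. In particular, for $0<p<1$, each of (1) and (2) holds with probability at least $1-p$.*

*Proof.* The statements involving $r$ restate Theorems 4.3 and 4.4, and Lemma 3.1 gives the closed forms. Negating the data reverses the error and preserves $\hat V$ and $b$. Assigning probability $p/2$ to each tail gives (1) and (2). □

### 4.2. Optimality

Call a nondecreasing function $H:[0,\infty)\to[0,\infty)$ a *valid radius at level $\alpha$* if
$$\mathbb P\big(\hat\mu-\mu>b\,H(\hat V/b^2)\big)\le\alpha$$
for every population and design in Definition 4.1. For an integer $k\ge0$, let $\nu_\alpha(k)$ be the mean at which a Poisson variable has probability $\alpha$ of being at most $k$.

**Theorem 4.6 (Lower Bound).** *Let $0<\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. Every valid radius $H$ at level $\alpha$ satisfies $H(0)\ge\log(1/\alpha)$. For integers $k\ge1$ it satisfies*
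$$H(k)\ge\nu_\alpha(k)-k\ge r(k,z^2/2)\ge z\sqrt k .$$
*Consequently, the valid radius $H_*(v)=2+r(v+2,z^2/2)$ of Theorem 4.5 obeys*
$$H_*(k)\le H(k)+2+\frac z{\sqrt k}+\frac{z^2}{2k}.\tag{13}$$

*Proof.* Fix an integer $k\ge0$ and $\nu>k+H(k)$. Take $n$ equally weighted strata with $D_i=1$, each containing one zero and $N-1$ ones. Draw twice with replacement from each, and let $K$ count the zeros drawn. Then $Y=2n/N-K$ and $V\le K$.

Let $n,N\to\infty$ with $2n/N\to\nu$. Eventually $K\le k$ implies $Y>H(k)\ge H(V)$. Since $K$ converges in distribution to a Poisson variable with mean $\nu$, validity forces $\nu\ge\nu_\alpha(k)$. Hence $H(k)\ge\nu_\alpha(k)-k$. For $k=0$ the right side is $\log(1/\alpha)$.

Zubkov and Serov [19] proved that, for $1\le k<t$ and $0<q<1$,
$$\mathbb P(\mathrm{Bin}(t,q)\le k)\ge\Phi\Big(\operatorname{sgn}(k/t-q)\sqrt{2t\,\mathrm{kl}(k/t,q)}\Big),$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Take $q=\nu/t$ with $\nu>k$, and let $t\to\infty$. This gives
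$$\mathbb P(\mathrm{Poisson}(\nu)\le k)\ge\Phi\big(-\sqrt{2I(\nu-k,k)}\big).$$
At $\nu=k+r(k,z^2/2)$ the right side is $\alpha$, so $\nu_\alpha(k)-k\ge r(k,z^2/2)$. The remaining inequalities follow from Lemma 3.1. □

Suppose that a threshold $\sqrt{c_1\hat Vx}+c_2bx$, with $c_1,c_2\ge0$, could be used in (11) for all $x$. Taking $k=0$ forces $c_2\ge1$. Letting $k\to\infty$ and then $x\to\infty$ forces $c_1\ge2$. Thus each constant in (11) is optimal, whatever the value of the other.

By (13), no valid radius improves on $bH_*$ by more than $3.5\,b$ at any integer $V\ge z^2$. This holds uniformly in the confidence level.

## 5. Comparison and Numerical Evaluation

Write $b_i=\tau_iD_i/m_i$. The two-sided radius in [1, Theorem 4.5] is
$$\sqrt{\log(6/p)\,\big[\alpha_0+(\sqrt{\beta_0}+\sqrt{\gamma_0})^2\big]},$$
where
$$\alpha_0=\frac4{17}\sum_im_ib_i^2,\qquad\beta_0=b^2\log\frac3p,\qquad\gamma_0=2\sum_i\frac{(m_i-1)\tau_i^2s_i^2}{m_i^2}+\log\frac{6n}p\sum_ib_i^2+\beta_0 .$$
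Since $s_i^2\le D_i^2/2$, we have $2\tau_i^2s_i^2/m_i^2\le b_i^2$, and so $\gamma_0\ge2\hat V$. That radius is therefore at least
$$\sqrt{2\hat V\log(6/p)}+b\log(3/p),$$
which exceeds the radius in (1) on every sample.

The gain can be of a different order. Take unit widths, proportional allocation and total sample size $m$. If $\hat V=0$, the SEBB is at least $\sqrt{4\log(6/p)/(17m)}$, whereas (1) gives $\log(2/p)/m$.

Table 1 evaluates the formulas at $p=0.05$ for 500 equally weighted strata of unit width, with two draws with replacement from each. Here $b=10^{-3}$.

| $\hat V/b^2$ | SEBB [1] | Bound (1) | Bound (2) | Lower bound | $z\sqrt{\hat V}$ (not valid) |
|---|---|---|---|---|---|
| 0 | 170.1 | 3.7 | 6.7 | 3.7 | 0 |
| 10 | 170.3 | 12.3 | 10.7 | 8.4 | 6.2 |
| 100 | 171.6 | 30.9 | 23.7 | 21.6 | 19.6 |

*Table 1. Radii in units of $b$. The lower bound is $\nu_\alpha(k)-k$ from Theorem 4.6, with $\alpha=0.025$.*

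Burgess and Chapman also describe substitutions that tighten their bound when sampling is without replacement. The resulting $\alpha_0$ is still at least $\frac4{17}\sum_ig_im_ib_i^2$, so the ranges remain at leading order. That variant can nevertheless be smaller than (1) when the strata are almost exhausted, and we do not claim to beat it on every sample.

## 6. Extension to Large Sampling Fractions

The examples in Theorem 4.6 have vanishing sampling fractions. When all the fractions are bounded below, the range term also admits a finite population correction.

**Theorem 6.1 (Corrected Range Term).** *Suppose that every stratum is sampled without replacement, with $m_i/n_i\ge f$ for some $0<f<1$. Put*
$$\ell(\lambda)=-\frac{\log(1-f\lambda)}f,\qquad\theta(\lambda)=\frac{\lambda+\psi(\lambda)-\ell(\lambda)}{1-f}.$$
*Then, for every $x>0$,*
$$\mathbb P\Big(\sup_{0\le\lambda<1}\{\ell(\lambda)Y-\theta(\lambda)V\}\ge x\Big)\le e^{-x}.$$
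*For rational $f$ and $x=-n\log(1-f)$, equality holds for some design with $n$ strata.*

*Proof.* Differentiation gives $\theta'=\rho\ell'$, so $\theta>0$ on $(0,1)$. Also $\ell\ge\lambda$, and hence $(1-f)\theta\le\psi$. We repeat the proof of Theorem 4.3 with $\tilde M_\lambda=e^{\ell y-\theta v}$ in place of $M_\lambda$. That proof used four properties of $M_\lambda$, and each persists.

1. We have $\partial_\lambda\tilde M_\lambda=\ell'(y-\rho v)\tilde M_\lambda$, and the extra factor $\ell'$ is positive and deterministic.
2. The quantity $\log\tilde M_s(w_j)$ is a convex function evaluated at $y_j$, because $\theta\ge0$.
3. In (10), the ratio $s/(g_i\psi(s))$ becomes $\ell(s)/(g_i\theta(s))$. As $g_i\le1-f$, this is at least $s/\psi(s)\ge2/\rho(s)$.
4. Along a step between two of the points $w_j$, the second coordinate changes by at most $(1-f)\delta(2-\delta)$. So, by (5), $\log\tilde M_\lambda$ increases by at most
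$$(\lambda+\psi)\delta+(1-f)\theta\,\delta(1-\delta)\le\lambda\delta+\psi\,\delta(2-\delta)\le\log(1+\rho\delta).$$

This proves the bound. For equality, take $n$ identical, equally weighted strata of unit width and sampling fraction $f$. Let each contain a single zero, with all other values equal to one. With probability $(1-f)^n=e^{-x}$ no zero is drawn. Then $Y=nf$ and $V=0$, and the supremum equals $x$. □

At $\hat V=0$, this reduces the threshold from $bx$ to $bxf/\log(1/(1-f))$.

## 7. Conclusions and Future Work

The stratified sample mean satisfies an empirical Bernstein inequality with optimal constants, and a second inequality with the normal quantile. Two observations per stratum suffice, however many strata there are.

Three limitations should be kept in mind. First, the choice between (1) and (2) must be made before seeing the data. Second, as in the proof in [1], the sample sizes are fixed; they may come from an independent pilot, but our theorems do not cover sequentially chosen allocations. Third, the optimality statements concern radii that depend only on $\hat V$ and $b$. Methods that use more information, such as Gaffke's interval for a single stratum, can give shorter intervals.

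The gap in (13) leaves one question open: is the Poisson radius $\nu_\alpha(k)-k$, extended to non-integer $k$ by gamma quantiles, itself valid for every stratified design?
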